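\documentclass[draftclsnofoot,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\set}[1]{\mathcal{#1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Entr}{H}
\DeclareMathOperator{\Info}{I}
\DeclareMathOperator{\KL}{D}
\newcommand{\RD}{\mathrm{R}_{d,D}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vxh}{\hat{\mathbf{x}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Guessing Based on Compressed\\ Side Information: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graczyk, Lapidoth, Merhav, and Pfister found the optimal exponent for guessing
a finite-alphabet memoryless source, to within an attainable distortion, from a
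rate-limited description of side information. A short, self-contained proof of
their theorem is given, with a guesser that depends only on the blocklength, the
rate, and the alphabets.
\end{abstract}

\begin{IEEEkeywords}
Compression, Guessing, Method of Types, Side Information.
\end{IEEEkeywords}

\section{Introduction}

The problem solved by Graczyk, Lapidoth, Merhav, and Pfister \cite{GLMP} is a
guessing counterpart of indirect lossy source coding. A helper sees $Y^n$ and
describes it with $nR$ bits. A guesser reads the description and proposes
reproductions of a correlated sequence $X^n$ until one of them lies within
distortion $D$ of it. For independent and identically distributed (IID) pairs
$(X_i,Y_i)$ on finite alphabets, the main theorem of \cite{GLMP} gives the best
exponent of the $\rho$-th moment of the number of guesses. We give a simpler
proof of that theorem under the same assumptions.

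The study of guessing began with Massey \cite{Massey} and Ar{\i}kan
\cite{Arikan}. Distortion was introduced by Ar{\i}kan and Merhav \cite{AM}, and a
helper who sees $X^n$ itself was treated by Graczyk and Lapidoth \cite{GL}. For a
general helper, the direct part in \cite{GLMP} imports three results: the
Type-Covering lemma, its conditional rate-distortion version, and an
Interlaced-Guessing lemma. It then appeals to continuity, inside a nested
optimization, to pass from types to general distributions and to remove a
back-off in the rate. The converse changes the measure, builds a second
reproduction sequence from $n$ optimal test channels, and relies on two Markov
chains.

The present proof departs from this in three ways:
\begin{enumerate}
\item One lemma, proved by a union bound, serves both the helper and the guesser.
It orders the sequences so that every joint type is met early. No codebook is
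designed for a particular type, and no type has to be conveyed to the guesser.

\item The helper plays optimally in a finite game whose moves are sequences, and
in which excess rate is penalized instead of forbidden. The value of the game is
bounded by taking limits one move at a time. This requires no rate back-off, no
cardinality bound, and no continuity of the rate-distortion function or of the
exponent.

\item In the converse, the auxiliary variable is built from the helper's side
alone, before $X^n$ is generated. The three optimizations then occur in the
required order, and the rate-distortion term comes from subtracting two
entropies. The second reproduction sequence and the two Markov chains are not
needed.
\end{enumerate}
Beyond basic properties of entropy, we quote only the standard bounds on the
number and the sizes of type classes.

Several ingredients come from earlier work. Lemma~\ref{lem:list} is an ordered
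form of type covering \cite{Berger,CK}, proved by the usual random selection.
Sampling from a universal distribution was used for lossy compression in
\cite{OS,MW,Merhav} and for lossy guessing in \cite{CM}, and universal guessing
lists already appear in \cite{AM}. Our way of merging lists is a weighted form of
interlacing \cite{BHL}, and correcting a few symbols to meet a distortion
constraint is a familiar device (see, e.g., \cite{MW}). The view of such exponents
as games between nature and the code designer, with a penalty for binning the
helper's index, is found in Kelly and Wagner \cite{KW}, whose converse has the same
order of moves as ours. Our auxiliary variable is the textbook one for coded side
information \cite[Sec.~15.8]{CT}. From \cite{GLMP} we keep the change of measure
and the bound on the entropy of the number of guesses, whose harmonic sum goes
back to \cite{Arikan}.

\section{Problem Statement and Notation}

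Let $\set{X}$, $\set{Y}$, and $\hat{\set{X}}$ be finite sets, and let
$\{(X_i,Y_i)\}_{i=1}^n$ be IID according to a probability mass function (PMF)
$P_{XY}$. Fix $R\ge 0$, $\rho>0$, $D>0$, and a distortion function
$d\colon\set{X}\times\hat{\set{X}}\to\mathbb{R}_{\ge 0}$. Logarithms are to base
two, $[t]^+\triangleq\max\{t,0\}$, and boldface letters denote deterministic
sequences of length $n$. The acceptable reproductions of $\vx\in\set{X}^n$ form
the set
\begin{equation}
\set{S}(\vx)\triangleq\Bigl\{\vxh\in\hat{\set{X}}^n\colon
\sum_{i=1}^n d(x_i,\hat{x}_i)\le nD\Bigr\}.
\end{equation}
As in \cite{GLMP}, this set is assumed never to be empty. Equivalently (consider
constant sequences),
\begin{equation}\label{eq:feasible}
\min_{\hat{x}\in\hat{\set{X}}} d(x,\hat{x})\le D,\qquad x\in\set{X}.
\end{equation}

A helper is a map $f_n$ from $\set{Y}^n$ to a set of
$L\triangleq 2^{\lfloor nR\rfloor}$ messages.\footnote{Rounding $nR$ up instead
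changes the optimal moment by a factor of at most $2^\rho$, because a guesser who
lacks one bit can alternate between two lists.} A guessing strategy $\set{G}_n$
assigns to each message $m$ an ordering of $\hat{\set{X}}^n$, and
$G_n(\vx\mid m)$ is the position of the first element of $\set{S}(\vx)$ in that
ordering. The least $\rho$-th moment is
\begin{equation}
\mu_n\triangleq\min_{f_n}\min_{\set{G}_n}
\E\bigl[G_n(X^n\mid f_n(Y^n))^\rho\bigr].
\end{equation}

For a PMF $Q=Q_YQ_{U|Y}Q_{X|YU}$ on $\set{X}\times\set{Y}\times\set{U}$, with
$\set{U}$ finite, define
\begin{align}
\RD(Q_{X|U})&\triangleq\min_{Q_{\hat{X}|XU}\colon\E[d(X,\hat{X})]\le D}
\Info(X;\hat{X}\mid U),\label{eq:rd}\\
\Delta(Q)&\triangleq\KL(Q\,\|\,P_{XY}Q_{U|Y}).
\end{align}

\begin{theorem}[{\cite[Theorem 1]{GLMP}}]\label{thm:main}
Under the above assumptions, $\lim_{n\to\infty}\frac1n\log\mu_n$ exists and is
equal to
\begin{equation}\label{eq:theta}
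\Theta\triangleq\sup_{Q_Y}\;\inf_{Q_{U|Y}\colon\Info(Y;U)\le R}\;
\sup_{Q_{X|YU}}\Bigl(\rho\,\RD(Q_{X|U})-\Delta(Q)\Bigr),
\end{equation}
where the infimum is also over the finite set $\set{U}$.
\end{theorem}

\begin{remark}
The guessing strategy of Section~\ref{sec:ach} does not depend on $P_{XY}$,
$\rho$, $d$, or $D$. Only the helper does.
\end{remark}

\begin{remark}
A bound on $|\set{U}|$ is stated separately in \cite[Remark 1]{GLMP}. It is not
part of the theorem, and it is neither used nor proved here.
\end{remark}

Both halves of the proof use the following identity, obtained by canceling
$Q_{U|Y}$ in the relative entropy:
\begin{equation}\label{eq:delta}
\Delta(Q)=\E_Q[-\log P_{XY}(X,Y)]-\Entr(Y)-\Entr(X\mid Y,U).
\end{equation}
The first term is linear in $Q$ with coefficients in $[0,\infty]$, and the
entropies are continuous. For fixed $\set{U}$, the function $\Delta$ is therefore
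lower semicontinuous.

The \emph{type} of a tuple of sequences is their joint empirical distribution.
Expressions such as $\Entr(\vb\mid\va)$, $\Info(\va;\vb\mid\vc)$, and
$\Delta(\vx,\vy,\vu)$ are evaluated at the type of their arguments. We use two
facts that hold for every $n$ and all finite sets $\set{A}$ and $\set{B}$
\cite[Ch.~2]{CK}. The sequences in $\set{A}^n$ have at most $(n+1)^{|\set{A}|}$
types. And the set $\set{T}(\vb\mid\va)$ of those $\vb'\in\set{B}^n$ for which
$(\va,\vb')$ has the same type as $(\va,\vb)$ satisfies
\begin{equation}\label{eq:size}
(n+1)^{-|\set{A}||\set{B}|}\,2^{n\Entr(\vb|\va)}
\le|\set{T}(\vb\mid\va)|\le 2^{n\Entr(\vb|\va)}.
\end{equation}

\section{Achievability}\label{sec:ach}

This section establishes that
\begin{equation}\label{eq:direct}
\limsup_{n\to\infty}\frac1n\log\mu_n\le\Theta.
\end{equation}
We start with the lists that the helper and the guesser will share.

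\begin{lemma}[List lemma]\label{lem:list}
Let $\set{A}$, $\set{B}$, and $\set{C}$ be finite sets, and let
$K\ge(n+1)^{|\set{A}||\set{B}||\set{C}|}$. For every $\vc\in\set{C}^n$ there is an
ordering of $\set{B}^n$ such that, for all $\va\in\set{A}^n$ and
$\vb\in\set{B}^n$, some element of $\set{T}(\vb\mid\va,\vc)$ has position at most
$K^4\,2^{n\Info(\va;\vb|\vc)}$.
\end{lemma}

\begin{proof}
The classes $\set{T}(\,\cdot\mid\vc)$ partition $\set{B}^n$ into at most $K$
parts. Draw sequences independently, each time choosing a part uniformly and then
an element of that part uniformly. Since
$\set{T}(\vb\mid\va,\vc)\subseteq\set{T}(\vb\mid\vc)$, a draw falls in
$\set{T}(\vb\mid\va,\vc)$ with probability at least
\begin{equation}
\frac1K\cdot\frac{|\set{T}(\vb\mid\va,\vc)|}{|\set{T}(\vb\mid\vc)|}
\ge K^{-2}\,2^{-n\Info(\va;\vb|\vc)},
\end{equation}
by \eqref{eq:size}. The first
$\lceil K^32^{n\Info(\va;\vb|\vc)}\rceil\le K^42^{n\Info(\va;\vb|\vc)}$ draws thus
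all miss it with probability at most $e^{-K}$. Because $K>n|\set{A}||\set{B}|$,
there are fewer than $e^K$ pairs $(\va,\vb)$, so some outcome of the draws works
for all of them. Delete its repetitions and append the sequences that were not
drawn.
\end{proof}

Next we define the game. Let $\set{U}_n\triangleq\{1,\ldots,\lceil\sqrt{n}\rceil\}$.
This alphabet eventually contains a copy of any given finite set, and yet
\begin{equation}\label{eq:K}
K\triangleq(n+1)^{|\set{X}||\set{Y}||\hat{\set{X}}||\set{U}_n|}=2^{o(n)}.
\end{equation}
The payoff and the value of the game are
\begin{align}
\Gamma(\vy,\vu,\vx,\vxh)&\triangleq\rho\Info(\vx;\vxh\mid\vu)
+\rho\,[\Info(\vy;\vu)-R]^+-\Delta(\vx,\vy,\vu),\label{eq:payoff}\\
\Theta_n&\triangleq\max_{\vy\in\set{Y}^n}\;\min_{\vu\in\set{U}_n^n}\;
\max_{\vx\in\set{X}^n}\;\min_{\vxh\in\set{S}(\vx)}
\Gamma(\vy,\vu,\vx,\vxh).\label{eq:game}
\end{align}
The payoff is $-\infty$ if $P_{XY}^{\times n}(\vx,\vy)=0$ and is finite otherwise.
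In particular, $\Theta_n$ is finite.

\begin{lemma}\label{lem:limit}
$\limsup_{n\to\infty}\Theta_n\le\Theta$.
\end{lemma}

\begin{proof}
We make the four moves in turn. Let $\vy_n$ attain the outer maximum in
\eqref{eq:game}. Pass to a subsequence along which $\Theta_n$ tends to its limit
superior $\theta$ and the type of $\vy_n$ tends to some $Q_Y$.

Take any finite set $\set{U}$ and any $Q_{U|Y}$ with $\Info(Y;U)\le R$ under
$Q_YQ_{U|Y}$. For large $n$ we may regard $\set{U}$ as a subset of $\set{U}_n$. By
rounding (Lemma~\ref{lem:round} in the Appendix), there are $\vu_n\in\set{U}^n$
such that the type of $(\vy_n,\vu_n)$ tends to $Q_YQ_{U|Y}$.

Let $\vx_n$ attain the inner maximum in \eqref{eq:game} for $(\vy_n,\vu_n)$. Along
a further subsequence, the type of $(\vx_n,\vy_n,\vu_n)$ tends to a PMF $Q$, which
is necessarily of the form $Q_YQ_{U|Y}Q_{X|YU}$.

Finally, let $Q_{\hat{X}|XU}$ attain the minimum in \eqref{eq:rd}. By
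\eqref{eq:feasible} and Lemma~\ref{lem:round} with $\set{A}=\set{X}\times\set{U}$,
there are $\vxh_n\in\set{S}(\vx_n)$ such that the type of $(\vx_n,\vu_n,\vxh_n)$
tends to $Q_{XU}Q_{\hat{X}|XU}$. Along the subsequence,
\begin{equation}
\theta\stackrel{(a)}{\le}\limsup_n\Gamma(\vy_n,\vu_n,\vx_n,\vxh_n)
\stackrel{(b)}{\le}\rho\,\RD(Q_{X|U})-\Delta(Q),
\end{equation}
where (a) holds because both maximizing moves were optimal; and (b) holds because
$\Info(Y;U)\le R$ and, on our fixed alphabets, mutual information is continuous
and $\Delta$ is lower semicontinuous. Hence $\theta$ is at most the inner supremum
in \eqref{eq:theta}. The admissible $Q_{U|Y}$ was arbitrary and was chosen after
$\theta$ and $Q_Y$, so $\theta\le\Theta$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:direct}]
Fix $n$, let $K$ be as in \eqref{eq:K}, and put
\begin{equation}\label{eq:h}
h_n\triangleq\sum_{k=1}^{|\hat{\set{X}}|^n}\frac1k\le 1+n\ln|\hat{\set{X}}|.
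\end{equation}
Lemma~\ref{lem:list} with $(\set{A},\set{B})=(\set{Y},\set{U}_n)$ and a singleton
$\set{C}$ gives an ordering of $\set{U}_n^n$, which we call the \emph{helper's
list}. With $(\set{A},\set{B},\set{C})=(\set{X},\hat{\set{X}},\set{U}_n)$ it gives,
for each $\vu\in\set{U}_n^n$, an ordering of $\hat{\set{X}}^n$, which we call the
\emph{list of $\vu$}.

\emph{The helper.} Call $\vu$ \emph{optimal} for $\vy$ if it attains the minimum
over $\vu$ in \eqref{eq:game} for that $\vy$. Permuting the coordinates of all four
sequences in the same way changes neither the payoff nor the distortion, so
optimality depends only on the type of $(\vy,\vu)$. Given $\vy$, the helper finds
the first optimal sequence $\vu=\vu(\vy)$ in its list and sends its position $J$
modulo $L$. Every element of $\set{T}(\vu\mid\vy)$ is optimal, so
$J\le K^42^{n\Info(\vy;\vu)}$. Among the entries whose positions agree with the
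message modulo $L$, which we call the \emph{candidates}, $\vu$ is the $j$-th, where
\begin{equation}\label{eq:j}
j=\lceil J/L\rceil\le 3K^4\,2^{n[\Info(\vy;\vu)-R]^+}.
\end{equation}

\emph{The guesser.} The guesser runs through the pairs $(j',k')$ in nondecreasing
order of the product $j'k'$ and tries the $k'$-th entry in the list of the $j'$-th
candidate, skipping repetitions. For each $k'$, at most $t/k'$ pairs have product
at most $t$. The pair $(j,k)$ is therefore reached within $jk\,h_n$ guesses.

\emph{The moment.} Let $(\vx,\vy)$ have positive probability. Since $\vu=\vu(\vy)$
is optimal, some $\vxh\in\set{S}(\vx)$ satisfies
$\Gamma(\vy,\vu,\vx,\vxh)\le\Theta_n$. All of $\set{T}(\vxh\mid\vx,\vu)$ lies in
$\set{S}(\vx)$, so the list of $\vu$ has an acceptable entry in some position
$k\le K^42^{n\Info(\vx;\vxh|\vu)}$. With \eqref{eq:j} and \eqref{eq:payoff}, this
gives
\begin{equation}\label{eq:pointwise}
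G_n(\vx\mid f_n(\vy))^\rho\le(jk\,h_n)^\rho
\le(3K^8h_n)^\rho\,2^{n(\Theta_n+\Delta(\vx,\vy,\vu))}.
\end{equation}
Now group the pairs $(\vx,\vy)$ by the type $Q$ of $(\vx,\vy,\vu(\vy))$. By
\eqref{eq:size}, a group involves at most $2^{n\Entr(Y)}$ sequences $\vy$ and, for
each of them, at most $2^{n\Entr(X|Y,U)}$ sequences $\vx$, the entropies being those
of $Q$. Each of its pairs has probability $2^{n\E_Q[\log P_{XY}(X,Y)]}$. By
\eqref{eq:delta}, the group has probability at most $2^{-n\Delta(Q)}$, which cancels
the $\Delta$-term in \eqref{eq:pointwise}. There are at most $K$ groups, so
\begin{equation}
\mu_n\le K(3K^8h_n)^\rho\,2^{n\Theta_n}=2^{n\Theta_n+o(n)},
\end{equation}
and Lemma~\ref{lem:limit} yields \eqref{eq:direct}.
\end{proof}

\section{Converse}

This section establishes that, for every $n$,
\begin{equation}\label{eq:converse}
\log\mu_n\ge n\Theta-\rho\log h_n.
\end{equation}
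In view of \eqref{eq:direct} and \eqref{eq:h}, this completes the proof of
Theorem~\ref{thm:main}.

\begin{proof}
Fix a helper $f_n$ and a strategy $\set{G}_n$ that attain $\mu_n$, and fix any PMF
$Q_Y$. We construct a new law $\tilde{P}$ for $(X^n,Y^n)$ in two stages. All
expectations and entropies below refer to this construction.

First, draw $Y^n$ IID according to $Q_Y$, and let $T$ be uniform on
$\{1,\ldots,n\}$ and independent of $Y^n$. Put
\begin{equation}
M\triangleq f_n(Y^n),\qquad U_i\triangleq(i,M,Y^{i-1}),\qquad
(Y,U)\triangleq(Y_T,U_T).
\end{equation}
By the chain rule,
\begin{equation}\label{eq:HY}
\Entr(Y^n\mid M)=\sum_{i=1}^n\Entr(Y_i\mid U_i)=n\Entr(Y\mid U),
\end{equation}
so $n\Info(Y;U)=\Info(Y^n;M)\le nR$. The conditional law $Q_{U|Y}$ of $U$ given $Y$
is thus admissible in \eqref{eq:theta}. It is now fixed.

Second, take any $Q_{X|YU}$ for which $Q\triangleq Q_YQ_{U|Y}Q_{X|YU}$ has
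$\Delta(Q)<\infty$. Given $(Y^n,T)$, draw $X_1,\ldots,X_n$ independently, with
$X_i\sim Q_{X|YU}(\,\cdot\mid Y_i,U_i)$, and put $X\triangleq X_T$. Then $T$ is
independent of $(X^n,Y^n)$, the triple $(X,Y,U)$ has law $Q$, and
\begin{equation}\label{eq:HX}
\Entr(X^n\mid Y^n)=\sum_{i=1}^n\Entr(X_i\mid Y_i,U_i)=n\Entr(X\mid Y,U).
\end{equation}
By \eqref{eq:HX} and \eqref{eq:delta}, the law $\tilde{P}$ of $(X^n,Y^n)$ satisfies
\begin{equation}\label{eq:cost}
\KL(\tilde{P}\,\|\,P_{XY}^{\times n})
=n\E[-\log P_{XY}(X,Y)]-\Entr(Y^n)-\Entr(X^n\mid Y^n)=n\Delta(Q).
\end{equation}

Let $N\triangleq G_n(X^n\mid M)$, let $\hat{X}^n$ be the successful guess, and put
$\hat{X}\triangleq\hat{X}_T$. Then
\begin{align}
\Entr(N)&\ge\Entr(X^n,Y^n\mid M)-\Entr(X^n,Y^n\mid M,N)\\
&\stackrel{(a)}{=}n\Entr(X,Y\mid U)
-\sum_{i=1}^n\Entr(X_i,Y_i\mid M,N,X^{i-1},Y^{i-1})\\
&\stackrel{(b)}{\ge}n\Entr(X,Y\mid U)
-\sum_{i=1}^n\Entr(X_i,Y_i\mid U_i,\hat{X}_i)\\
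&=n\Info(X,Y;\hat{X}\mid U)\\
&\stackrel{(c)}{\ge}n\,\RD(Q_{X|U}),\label{eq:HN}
\end{align}
where (a) uses the sum of \eqref{eq:HY} and \eqref{eq:HX} for the first term
(recall that $M$ is a function of $Y^n$) and the chain rule for the second; (b)
holds because $(M,N,Y^{i-1})$ determines $(U_i,\hat{X}_i)$; and (c) follows by
dropping $Y$ and using \eqref{eq:rd}, since $\hat{X}^n\in\set{S}(X^n)$ implies
$\E[d(X,\hat{X})]\le D$.

It remains to apply Jensen's inequality twice. If $p$ denotes the PMF of $N$, then
\begin{equation}\label{eq:harmonic}
\Entr(N)-\E[\log N]=\E\Bigl[\log\frac{1}{N\,p(N)}\Bigr]
\le\log\E\Bigl[\frac{1}{N\,p(N)}\Bigr]\le\log h_n.
\end{equation}
Restricting the sum that defines $\mu_n$ to the support of $\tilde{P}$, we obtain
\begin{align}
\log\mu_n&\ge\log\E\biggl[N^\rho\,
\frac{P_{XY}^{\times n}(X^n,Y^n)}{\tilde{P}(X^n,Y^n)}\biggr]\\
&\ge\rho\E[\log N]-\KL(\tilde{P}\,\|\,P_{XY}^{\times n})\\
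&\ge n\bigl(\rho\,\RD(Q_{X|U})-\Delta(Q)\bigr)-\rho\log h_n,
\end{align}
where the last step combines \eqref{eq:cost}, \eqref{eq:HN}, and
\eqref{eq:harmonic}. The resulting bound is trivial when $\Delta(Q)=\infty$. For
every $Q_Y$ we have therefore found an admissible $Q_{U|Y}$ such that the bound
holds for every $Q_{X|YU}$. This proves \eqref{eq:converse}.
\end{proof}

\appendix

\begin{lemma}[Rounding]\label{lem:round}
Let $Q_{AB}$ be a PMF on a finite set $\set{A}\times\set{B}$, and let the type of
$\va_n\in\set{A}^n$ tend to $Q_A$ as $n\to\infty$ along some subsequence. Then there
are $\vb_n\in\set{B}^n$ such that the type of $(\va_n,\vb_n)$ tends to $Q_{AB}$.

If, moreover, $\delta\colon\set{A}\times\set{B}\to\mathbb{R}_{\ge0}$ satisfies
$\E_Q[\delta(A,B)]\le D$ and $\min_b\delta(a,b)\le D$ for every $a$, then the
$\vb_n$ can be chosen so that also $\sum_{i=1}^n\delta(a_{n,i},b_{n,i})\le nD$.
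\end{lemma}

\begin{proof}
Write $Q_{AB}=Q_AQ_{B|A}$. Among the $n_a$ positions where $\va_n$ equals $a$, assign
each symbol $b$ to $\lfloor n_aQ_{B|A}(b\mid a)\rfloor$ positions, and fill the
remaining ones arbitrarily. Fewer than $|\set{A}||\set{B}|$ positions are filled
arbitrarily in all, which proves the first claim.

For the second claim, note that the sum of the $\delta$-values is now at most
$nD+o(n)$. As long as it exceeds $nD$, some term exceeds $D$; change the symbol of
$\vb_n$ in that position so that the term is at most $D$. Each change lowers the sum
by at least the smallest positive value of $\delta(a,b)-D$, which does not depend on
$n$. The process thus stops after $o(n)$ changes, and these do not affect the
limiting type.
\end{proof}

\begin{thebibliography}{99}

\bibitem{GLMP}
R.~Graczyk, A.~Lapidoth, N.~Merhav, and C.~Pfister, ``Guessing based on compressed
side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~7,
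pp.~4244--4256, 2022. Numbering and comparisons refer to arXiv:2106.13341.

\bibitem{Massey}
J.~L. Massey, ``Guessing and entropy,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory},
1994, p.~204.

\bibitem{Arikan}
E.~Ar{\i}kan, ``An inequality on guessing and its application to sequential
decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp.~99--105, 1996.

\bibitem{AM}
E.~Ar{\i}kan and N.~Merhav, ``Guessing subject to distortion,'' \emph{IEEE Trans.
Inf. Theory}, vol.~44, no.~3, pp.~1041--1056, 1998.

\bibitem{GL}
R.~Graczyk and A.~Lapidoth, ``Variations on the guessing problem,'' in \emph{Proc.
IEEE Int. Symp. Inf. Theory}, 2018, pp.~231--235.

\bibitem{Berger}
T.~Berger, \emph{Rate Distortion Theory: A Mathematical Basis for Data Compression}.
Prentice-Hall, 1971.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete
Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

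\bibitem{OS}
O.~Ordentlich and O.~Shayevitz, ``Subset-universal lossy compression,''
arXiv:1411.0443, 2014.

\bibitem{MW}
A.~Mahmood and A.~B. Wagner, ``Lossy compression with universal distortion,''
arXiv:2110.07022, 2021.

\bibitem{Merhav}
N.~Merhav, ``$D$-semifaithful codes that are universal over both memoryless sources
and distortion measures,'' arXiv:2203.03305, 2022.

\bibitem{CM}
A.~Cohen and N.~Merhav, ``Universal randomized guessing subject to distortion,''
\emph{IEEE Trans. Inf. Theory}, 2022, doi:10.1109/TIT.2022.3194073.

\bibitem{BHL}
A.~Bracher, E.~Hof, and A.~Lapidoth, ``Guessing attacks on distributed-storage
systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019.

\bibitem{KW}
B.~G. Kelly and A.~B. Wagner, ``Reliability in source coding with side
information,'' arXiv:1109.0923, 2011.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley,
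2006.

\end{thebibliography}

\end{document}
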